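# The price of determinism in digital goods auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that truthful digital goods auctions cannot, in general, be derandomized within a constant factor. For bids in $[1,h)$ and sufficiently many bidders, there is an explicit auction that tosses one fair coin and has the following property: every deterministic truthful auction earns only an $O(1/\log h)$ fraction of its expected revenue on some bid vector, even with an additive allowance depending on $h$. This fraction is optimal. For $n$ integer bids in $\{1,\dots,h\}$, we show that the additive loss $O(h\sqrt{n\log(nh)})$ of Ben-Zwi, Newman and Wolfovitz is optimal when $n^{11}\le h\le 2^n$, which answers a question of Ben-Zwi and Newman. We also show that retaining a fixed fraction of the revenue costs an additive $\Theta(h\log h)$.

## 1 Introduction

A truthful auction for a good in unlimited supply offers each bidder a price computed from the other bids. The standard prior-free auctions of this kind are randomized (Goldberg et al., 2006), and Aggarwal et al. (2005) initiated the study of whether the randomness can be removed. Given a randomized auction $A$, one seeks a deterministic auction $D$ such that

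$$
\text{revenue of } D \text{ on } b\;\ge\;\frac{\text{expected revenue of } A \text{ on } b}{\beta}-\gamma
\qquad\text{for every bid vector } b. \tag{1}
$$

After rounding bids to powers of two, Aggarwal et al. obtain $\beta=4$ and $\gamma=O(h)$, where $h$ bounds the bids. For $n$ integer bids, Ben-Zwi, Newman and Wolfovitz (2015) obtain $\beta=1$ and $\gamma=O(h\sqrt{n\log(nh)})$. Ben-Zwi and Newman (2011, Section 4) point to this loss and ask: "Is there a general exact derandomization?" A single bidder already forces a loss of order $h$, so the substance of the question is whether the loss must grow with the number of bidders.

In this paper, we show that it must when the bids have enough possible values, and that the known bound is then optimal (Section 6). For real bids the cost is larger: no constant $\beta$ is possible with $\gamma$ independent of $n$ (Section 4). Table 1 summarizes the results.

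Our explicit construction takes the idea of a syndrome from a similar construction that Bergam, Deng and Hsu (2026) use for multi-group transductive learning. They start from the complete graph, where every orientation treats some star badly. They then lift this graph to the hypercube through a linear syndrome, so that a leave-one-out predictor knows the edge it is orienting but not the star on which it is judged. A truthful auction is also a leave-one-out rule. We take the complete graph on price levels and let a syndrome of the other bids select each bidder's edge. The main step is to show that a deterministic auction cannot use the lift to coordinate its offers (Section 3).

| Bids | Quantity | Lower bound | Upper bound |
|---|---|---|---|
| Real, in $[1,h)$ | $\beta$, with $\gamma$ independent of $n$ | $\Omega(\log h)$ [Thm. 1] | $O(\log h)$ [Prop. 1] |
| Integer, $n^{11}\le h\le 2^n$ | $\gamma$, with $\beta=1$ | $\Omega(h\sqrt{n\log h})$ [Thm. 3] | $O(h\sqrt{n\log h})$ [Ben-Zwi et al.] |
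| Integer, $h\ge96$ | $\gamma$, with $\beta=1$ | $\Omega(h\sqrt{\min\{n,h\}})$ [Thm. 3] | $O(h\min\{h,\sqrt{n\log(nh)}\})$ [Thm. 2, Ben-Zwi et al.] |
| Integer, worst $n$ | $\gamma$, with fixed $\beta>1$ | $\Omega(h\log h)$ [Thm. 4] | $O(h\log h)$ [Thm. 2] |

*Table 1: The best parameters in (1), in the worst case over randomized auctions.*

## 2 Background on auctions and their derandomization

We describe the model and the known guarantees. Appendix A discusses further related work.

### 2.1 Bid-independent auctions

There are $n\ge2$ bidders with bids $b=(b_1,\dots,b_n)$. We write $b_{-i}$ for $b$ with its $i$-th entry removed. A *deterministic auction* $D$ offers bidder $i$ a price $P_i(b_{-i})\ge0$, and its revenue is

$$
R_D(b)=\sum_{i=1}^n P_i(b_{-i})\,\mathbf 1\{P_i(b_{-i})\le b_i\}.
$$

Up to tie-breaking, every deterministic truthful auction in which losers pay nothing has this form (Goldberg et al., 2006). Selling at a tie can only increase revenue, so our lower bounds cover every tie-breaking rule. We put no symmetry or computational restriction on $D$.

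A *randomized auction* $A$ is a distribution over deterministic auctions, and $R_A(b)$ is its expected revenue. It is *anonymous* if the distribution of each offer depends only on the multiset of the other bids.

### 2.2 Achievable guarantees

**Rounded bids.** Aggarwal et al. (2005) give the guarantee $R_D\ge R_A/4-2h$. Their proof rounds the bids down to powers of two and then rounds a flow indexed by the resulting vectors. It therefore covers auctions whose offers depend only on the rounded bids. (We describe their argument from memory, and none of our proofs relies on this description.) Theorem 1 shows that the guarantee is false for unrestricted auctions. Their deterministic approximation of the best fixed price is unaffected, since rounding changes that benchmark by at most a factor of two.

**Integer bids.** For bids in $[h]=\{1,\dots,h\}$, define the *additive price of determinism* by

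$$
\Delta(n,h)=\sup_A\,\inf_D\,\max_{b\in[h]^n}\bigl(R_A(b)-R_D(b)\bigr).
$$

Ben-Zwi, Newman and Wolfovitz (2015) showed that

$$
\Delta(n,h)=O\bigl(h\sqrt{n\log(nh)}\bigr). \tag{2}
$$

Appendix B recalls the short proof.

## 3 Card games and their lifts

We first analyze deterministic strategies in a game where each player holds a private card. An auction has no such cards, because an offer may depend on all of the other bids. This section shows how to simulate them.

**Base games.** A *base game* for $n$ players consists of:

- a finite set $\Sigma$ of *levels*, with a distribution $\nu$;
- finite sets $\mathcal A$ of *cards* and $\mathcal X$ of *responses*;
- a set of *losing* triples $(\sigma,\alpha,x)\in\Sigma^n\times\mathcal A^n\times\mathcal X^n$.

Player $i$ responds with a deterministic function of the other players' levels $\sigma_{-i}$ and her own card $\alpha_i$. The game is *$\omega$-hard* if every strategy loses with probability at least $\omega$ when $\sigma\sim\nu^n$ and, independently, $\alpha$ is uniform on $\mathcal A^n$.

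**Lifts.** Let $Z$ be a finite set of *tags*. A *dealer* is a family of maps $a_i:Z^{n-1}\to\mathcal A$. In the lifted game, a position is a pair $(\sigma,z)\in\Sigma^n\times Z^n$. Player $i$ has card $a_i(z_{-i})$, and she responds with an arbitrary deterministic function of $(\sigma_{-i},z_{-i})$. The dealer is *sound* if every strategy loses at some position.

Suppose $\mathcal A=\mathbb F_p$ and $Z=\mathbb F_p^r$. The *syndrome dealer* is

$$
a_i(z_{-i})=T\Bigl(\sum_{j\ne i}z_j\Bigr),
\qquad\text{where}\quad
T(w)=\sum_{k=1}^r w_k^{\,n-1}. \tag{3}
$$

The lower bound of Bergam, Deng and Hsu holds for randomized orientations, and such a bound passes to a lift by averaging over fibers. Our goal is to separate deterministic from randomized auctions, so that route is unavailable. We instead read the syndrome through a polynomial of high degree. This makes each card nearly independent of the behavior of the other players.

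**Lemma 1.** *Consider an $\omega$-hard base game, where $0<\omega\le1$.*

*(a) If $\mathcal A=\mathbb F_p$ for a prime $p\ge2n$, then the syndrome dealer is sound for all sufficiently large $r$.*

*(b) Every tag set of size $q\ge Cn^5/\omega^4$ has a sound dealer, where $C$ depends only on $|\Sigma|$, $|\mathcal A|$ and $|\mathcal X|$.*

*Proof.* Put

$$
\eta=\frac{\omega}{4n},\qquad
m=\Bigl\lceil\frac{|\mathcal A||\mathcal X|}{\eta^2}\Bigr\rceil,\qquad
S=|\mathcal A|\,|\mathcal X|^{|\mathcal A|}.
$$

Throughout, $\sigma\sim\nu^n$, and $z$ is independent and uniform.

*Hybrid games.* For $0\le i\le n$, define hybrid $i$ as follows.

- Each player $j\le i$ receives a fresh uniform card $\alpha_j$ and responds with a function of $(\sigma_{-j},z_{-j},\alpha_j)$.
- Each player $j>i$ plays as in the lifted game.

Let $\omega_i$ be the least losing probability in hybrid $i$. Hybrid $0$ is the lifted game. Fixing $z$ in hybrid $n$ gives a strategy for the base game, so $\omega_n\ge\omega$. It suffices to prove

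$$
\omega_i\le\omega_{i-1}+2\eta\qquad(1\le i\le n), \tag{4}
$$

since then $\omega_0\ge\omega/2>0$.

Fix $i$ and an optimal strategy for hybrid $i-1$. Define the *state* $\tau_j(\sigma,z)$ of each player $j\ne i$ as follows. For $j<i$, it is her table of responses, one for each card. For $j>i$, it is the pair consisting of her card and her response. In both cases $\tau_j$ ranges over a fixed set of size at most $S$, and it does not depend on $z_j$.

Let $\Psi(\sigma,\alpha,x,\tau)\in[0,1]$ be the losing probability, over the fresh cards of players $j<i$, when player $i$ has card $\alpha$ and response $x$ and the others have states $\tau$. The function $\Psi$ depends only on the base game and on $i$. Define

$$
V(\sigma_{-i},z_{-i},\alpha)=\min_{x\in\mathcal X}\ \mathbb E_{\sigma_i,z_i}\,\Psi\bigl(\sigma,\alpha,x,\tau(\sigma,z)\bigr).
$$

In hybrid $i-1$, player $i$'s card and response are determined by $(\sigma_{-i},z_{-i})$. In hybrid $i$, she can use the minimizing response while the others keep their strategies. Hence, for an independent uniform card $\alpha$,

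$$
\omega_{i-1}\ge\mathbb E\,V\bigl(\sigma_{-i},z_{-i},a_i(z_{-i})\bigr),
\qquad
\omega_i\le\mathbb E\,V(\sigma_{-i},z_{-i},\alpha). \tag{5}
$$

*Reduction to tests.* A *test* is a function of the form

$$
v(z_{-i},\alpha)=\min_{x\in\mathcal X}\frac1m\sum_{s=1}^m
\Psi\Bigl((\sigma_{-i},\sigma_i^s),\,\alpha,\,x,\,\bigl(\tau_j^s(z_{-i})\bigr)_{j\ne i}\Bigr).
$$

Here $\sigma_{-i},\sigma_i^1,\dots,\sigma_i^m$ are fixed, and each $\tau_j^s$ is an arbitrary state-valued function that does not depend on $z_j$. The set of tests does not depend on the dealer. We claim that (4) holds if

$$
\bigl|\mathbb E\,v(z_{-i},a_i(z_{-i}))-\mathbb E\,v(z_{-i},\alpha)\bigr|\le\eta
\qquad\text{for every test } v. \tag{6}
$$

To see this, fix $\sigma_{-i}$, and replace the expectation in the definition of $V$ by an average over $m$ independent samples of $(\sigma_i,z_i)$. The result is a test. For each $(z_{-i},\alpha,x)$, the sample average has variance at most $1/(4m)$. The expected largest error over $(\alpha,x)$ is therefore at most $\sqrt{|\mathcal A||\mathcal X|/(4m)}\le\eta/2$. So some test $v$ satisfies

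$$
\mathbb E_{z_{-i}}\max_\alpha\bigl|V(\sigma_{-i},z_{-i},\alpha)-v(z_{-i},\alpha)\bigr|\le\eta/2 .
$$

Apply (6) to this test and average over $\sigma_{-i}$. The two expectations in (5) then differ by at most $2\eta$, which proves the claim. It remains to establish (6).

*The syndrome dealer.* Write $N=n-1$ and $\chi(y)=e^{2\pi\mathrm i y/p}$, and rename the coordinates of $z_{-i}$ as $z_1,\dots,z_N$. Let $c\in\mathbb F_p\setminus\{0\}$. For each $j$, let $g_j:Z^N\to\{0,1\}$ be a function that does not depend on $z_j$.

Following Babai, Nisan and Szegedy (1992), apply the Cauchy–Schwarz inequality $N$ times. The $j$-th application removes the copies of $g_j$ and replaces $z_j$ by two independent copies $z_j^0,z_j^1$. This gives

$$
\Bigl|\mathbb E\,\chi\bigl(cT(z_1+\dots+z_N)\bigr)\prod_jg_j\Bigr|^{2^N}
\le
\mathbb E\,\chi\Bigl(c\sum_{\epsilon\in\{0,1\}^N}(-1)^{|\epsilon|}\,T\bigl(z_1^{\epsilon_1}+\dots+z_N^{\epsilon_N}\bigr)\Bigr).
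$$

The alternating sum is an $N$-th difference of $T$. It equals $(-1)^NN!\sum_{k}\prod_jd_{j,k}$, where the vectors $d_j=z_j^1-z_j^0$ are independent and uniform. Since $p>N$, we have $N!\ne0$ in $\mathbb F_p$. The expectation factors over $k$. Averaging over $d_{N,k}$ shows that each factor equals

$$
\Pr\Bigl[\prod_{j<N}d_{j,k}=0\Bigr]\le \frac{N-1}p\le\frac12 .
$$

Therefore

$$
\Bigl|\mathbb E\,\chi(c\,a_i)\prod_jg_j\Bigr|\le2^{-r/2^N}. \tag{7}
$$

Now fix a test $v$. The values of its functions $\tau_j^s$ partition $Z^N$ into at most $S^{mn}$ cells. Each cell has an indicator of the form $\prod_jg_j$, and on each cell $v$ is a function $F:\mathbb F_p\to[0,1]$ of the card alone. Expand $F-\mathbb EF$ in the nontrivial characters, whose coefficients have modulus at most one. By (7), the left side of (6) is at most $pS^{mn}2^{-r/2^N}$. This is at most $\eta$ for large $r$, which proves (a).

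*A random dealer.* With $|Z|=q$, the number of tests is at most

$$
|\Sigma|^{n-1+m}\,S^{m(n-1)q^{n-2}}\le(|\Sigma|S)^{mnq^{n-2}}.
$$

Choose the $q^{n-1}$ values of $a_i$ independently and uniformly. By Hoeffding's inequality, a given test violates (6) with probability at most $2\exp(-2\eta^2q^{n-1})$. So some $a_i$ satisfies (6) once $2\eta^2q>mn\ln(2|\Sigma|S)$. Choosing such a map for each $i$ proves (b). ∎

## 4 Lower bound on the price of determinism

**Theorem 1.** *Let $n\ge2$, $L\ge2$ and $h=2^L$. There is an anonymous randomized auction $A$ for bids in $[1,h)$, which tosses a single fair coin, such that every deterministic auction $D$ has a bid vector $b$ with*

$$
R_D(b)\le\frac{16}{L}\,R_A(b)-2n .
$$

Thus (1) with $\gamma<2n$ requires $\beta>\frac1{16}\log_2h$. Since $n$ is arbitrary, this applies to every additive term that depends only on $h$.

The vertices of the complete graph $K_L$ will represent the prices $1,2,\dots,2^{L-1}$. Each bidder's card names an edge, and the coin chooses an endpoint to offer. If the edge lies in the star at the bidder's own level, she pays a constant fraction of her bid in expectation. A deterministic rule must favor one end of each edge. It can therefore serve only a few stars well, and for the other levels an adversary can choose a bad edge in the star. The lift allows the adversary to make these choices for all bidders at once.

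**The star game.** Let $\Sigma=\mathcal X=\{0,\dots,L-1\}$. Let $\nu(\ell)=2^{-\ell}/\Lambda$, where $\Lambda=\sum_{\ell}2^{-\ell}<2$. Let $\mathcal A$ be any finite set with a surjection $e$ onto the edges of the complete graph on $\Sigma$. Put

$$
\rho(x,\ell)=2^{x+1}\,\mathbf 1\{x\le\ell\}.
$$

A triple $(\sigma,\alpha,x)$ is losing if

$$
\sigma_i\in e(\alpha_i)\ \text{ for all } i,
\qquad\text{and}\qquad
\sum_i\rho(x_i,\sigma_i)\le\frac8L\sum_i2^{\sigma_i}-2n. \tag{8}
$$

**Lemma 2.** *The star game is $(2^L|\mathcal A|)^{-n}$-hard.*

*Proof.* For a response table $\xi:\mathcal A\to\mathcal X$, define its worst value on the star at $\ell$ by

$$
g_\xi(\ell)=\min\{\rho(\xi(\alpha),\ell):\ell\in e(\alpha)\}.
$$

We claim that

$$
\sum_\ell2^{-\ell}g_\xi(\ell)\le4. \tag{9}
$$

This is clear if $g_\xi$ vanishes. Otherwise, let $\ell_0$ be the least level with $g_\xi(\ell_0)>0$. Then $\xi(\alpha)\le\ell_0$ whenever $\ell_0\in e(\alpha)$. Every $\ell\ge\ell_0$ lies on an edge containing $\ell_0$, so $g_\xi(\ell)\le2^{\ell_0+1}$. The sum in (9) is thus at most $2^{\ell_0+1}\sum_{\ell\ge\ell_0}2^{-\ell}\le4$.

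Fix a strategy. Let $G_i(\sigma)=g_\xi(\sigma_i)$, where $\xi$ is the table that player $i$ uses on seeing $\sigma_{-i}$. This table does not depend on $\sigma_i$, so (9) gives $\mathbb E\,G_i\le4/\Lambda$. Also $\mathbb E\,2^{\sigma_i}=L/\Lambda$. Hence

$$
\mathbb E\Bigl[\frac8L\sum_i2^{\sigma_i}-\sum_iG_i(\sigma)\Bigr]\ge\frac{4n}{\Lambda}\ge2n .
$$

Choose $\sigma$ for which the expression in brackets is at least $2n$. Give each player a card attaining the minimum that defines $G_i(\sigma)$. Then (8) holds. Since $\nu(\ell)\ge2^{-L}$ for all $\ell$, this pair $(\sigma,\alpha)$ has probability at least $(2^L|\mathcal A|)^{-n}$. ∎

**Lemma 3.** *Let $(a_i)$ be a sound dealer for the star game, and let $u>0$. Encode the pairs $(\ell,z)\in\Sigma\times Z$ by distinct bids in $[2^\ell u,2^{\ell+1}u)$. Let $A$ offer bidder $i$ the price $2^\ell u$, where $\ell$ is a uniformly random endpoint of $e(a_i(z_{-i}))$. Then every deterministic auction $D$ has a vector $b$ of such bids with*

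$$
R_D(b)\le\frac{16}LR_A(b)-2nu .
$$

*Proof.* Convert each price $P$ offered by $D$ into a response: take the least $x\in\mathcal X$ with $P<2^{x+1}u$, or $x=L-1$ if there is none. If a bidder of level $\ell$ accepts $P$, then $P<2^{\ell+1}u$, so $x\le\ell$ and $P<2^{x+1}u$. Her payment is therefore always at most $u\rho(x,\ell)$.

These responses form a strategy for the lifted game. By soundness, (8) holds at some position. Let $b$ encode that position. By the first part of (8), $A$ offers bidder $i$ the price $2^{\sigma_i}u$ with probability $1/2$, and she accepts it. Thus $R_A(b)\ge\frac u2\sum_i2^{\sigma_i}$. By the second part,

$$
R_D(b)\le\frac{8u}L\sum_i2^{\sigma_i}-2nu\le\frac{16}LR_A(b)-2nu. \qquad\blacksquare
$$

*Proof of Theorem 1.* Choose a prime $p\ge\max\{2n,\binom L2\}$ and a surjection $e$ from $\mathcal A=\mathbb F_p$ onto the edges of $K_L$. By Lemmas 1(a) and 2, the syndrome dealer is sound for some $r$.

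Define the tag of a bid to be the first $r$ base-$p$ digits of its fractional part. The auction computes each bidder's edge from (3) and tosses one coin. On heads, each bidder is offered $2^\ell$ for the lower endpoint $\ell$ of her edge. On tails, the upper endpoint is used. This auction is anonymous, because (3) is symmetric in the other bids.

Encode $(\ell,z)$ by the bid $2^\ell+\sum_{k=1}^rz_kp^{-k}$, reading each $z_k$ as an integer in $\{0,\dots,p-1\}$. Lemma 3 with $u=1$ completes the proof. ∎

## 5 Methods for derandomizing auctions

We give two methods, with proofs in Appendix B. The first matches Theorem 1, and the second applies to integer bids.

### 5.1 Guessing method

The balanced hat guessing strategy of Aggarwal et al. (2005) guesses the level of each bid from the other levels. It yields the following bound without using the randomized auction at all.

**Proposition 1.** *For bids in $[1,h)$ with $h=2^L$, there is a deterministic auction $D$ such that $R_D(b)\ge R_A(b)/(2L)-h$ for every randomized auction $A$ and every $b$.*

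By Theorem 1, tailoring $D$ to $A$ improves this factor by at most a constant in the worst case.

### 5.2 Rounding method

With integer bids, each offer is shared by only $h$ bid vectors. This gives losses that do not depend on $n$.

**Theorem 2.** *Let $A$ be a randomized auction for bids in $[h]$, and let $0<\varepsilon<1$. There are deterministic auctions $D$ and $D'$ such that, for all $b$,*

$$
R_D(b)\ge R_A(b)-\frac{(h+1)^2}2,
\qquad
R_{D'}(b)\ge(1-\varepsilon)R_A(b)-O\Bigl(\frac{h\log(2h/\varepsilon)}{\varepsilon^2}\Bigr).
$$

## 6 Price of determinism for integer bids

Integer bids leave limited room for tags, so we now use the smaller, non-explicit dealers of Lemma 1(b). The proofs are in Appendix C.

**Retaining all of the revenue.** The following theorem answers the question of Ben-Zwi and Newman.

**Theorem 3.** *There is an absolute constant $c>0$ with the following properties.*

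*(a) If $n$ is sufficiently large and $n^{11}\le h\le2^n$, then $\Delta(n,h)\ge c\,h\sqrt{n\ln h}$.*

*(b) If $n\ge2$ and $h\ge96$, then $\Delta(n,h)\ge c\,h\sqrt{\min\{n,h\}}$.*

Part (a) matches (2) up to a constant. Its base game has two levels, and the cards select a hidden group of bidders whose prices are random. The rounding errors are independent given the levels, so they cannot be made to cancel. Part (b) uses a separate volume argument. It shows that (2) is optimal up to a factor $O(\sqrt{\log h})$ as soon as $h\ge n$.

**Retaining a fixed fraction.** The star game shows that the dependence on $h$ in the second bound of Theorem 2 is optimal.

**Theorem 4.** *For every $\beta\ge1$ there is $c_\beta>0$ such that the following holds for all sufficiently large $h$. For some $n=\Theta_\beta(\log h)$, there is a randomized auction $A$ on $[h]^n$ such that every deterministic auction $D$ has a bid vector $b$ with*

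$$
R_D(b)\le R_A(b)/\beta-c_\beta\,h\ln h .
$$

## 7 Discussion

The cost of determinism depends on how finely an auction reads the bids. Low-order digits hardly affect what a bidder can pay, but they can carry instructions for the other bidders' prices. If each instruction is hidden from all the other offers, a deterministic auction cannot balance its rounding errors.

The results have three limitations. First, our analysis of the syndrome dealer needs a number of digits exponential in $n$. The dealer of Lemma 1(b) needs only $O(nL)$ bits in the star game, but it is not explicit. Second, we do not determine $\Delta(n,h)$ when $n$ is much larger than $h$, where our bounds are $\Omega(h^{3/2})$ and $O(h^2)$. Third, our upper bounds are existence results, and we do not address derandomization in polynomial time.

## 8 AI Disclosure

An AI system produced this paper, including its proofs. The proofs have not been refereed or formally verified.

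## Appendix A. Additional related work

The connection between auctions and hat puzzles is due to Aggarwal et al. (2005). Balanced guessing strategies were also studied by Feige (2004) and Butler et al. (2008). Dughmi (2025) pointed out the analogy between hat puzzles and transductive learning. Ben-Zwi and Newman (2011) gave an optimal deterministic auction for bids with two possible values.

From Bergam, Deng and Hsu (2026) we take the idea of a linear syndrome, used in our explicit dealer. Their hard instance, like our star game, involves the stars of a complete graph. Their lift is a graph covering, while ours is a lift only in the sense of Section 3. In their problem, derandomization costs at most a factor of two.

Our players are in the number-on-the-forehead model, and the cells in the proof of Lemma 1 are cylinder intersections. Estimate (7) is an instance of the method of Babai, Nisan and Szegedy (1992). Replacing one player at a time parallels the usual proof of the counting lemma for weakly regular hypergraphs. The distribution $\nu$ in the star game is a version of the equal-revenue distribution, a standard tool in auction lower bounds.

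## Appendix B. Proofs for Section 5

### B.1 Guessing method

*Proof of Proposition 1.* We reproduce the flow argument of Aggarwal et al. Let $\sigma_i=\lfloor\log_2b_i\rfloor$, and let $n_\ell(\sigma)$ be the number of bidders of level $\ell$. Build a network with the following arcs:

- an arc of capacity one from the source to each view $(i,\sigma_{-i})$;
- an arc of capacity one from that view to the node $(\sigma,\sigma_i)$, for each of its $L$ completions $\sigma$;
- an arc of capacity $\lfloor n_\ell(\sigma)/L\rfloor$ from each node $(\sigma,\ell)$ to the sink.

Sending $1/L$ along every middle arc delivers $n_\ell(\sigma)/L$ to $(\sigma,\ell)$. After reducing these amounts as needed, we obtain a flow that saturates every sink arc. Hence some integral flow does so too.

Each view guesses the level to which it sends flow, or an arbitrary level if it sends none. The guess $\ell$ results in the offer $2^\ell$. At least $\lfloor n_\ell(\sigma)/L\rfloor$ bidders of level $\ell$ are guessed correctly, so

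$$
R_D(b)\ge\sum_\ell2^\ell\Bigl(\frac{n_\ell(\sigma)}L-1\Bigr)\ge\frac1{2L}\sum_ib_i-h\ge\frac{R_A(b)}{2L}-h. \qquad\blacksquare
$$

### B.2 Rounding method

A *line* is a pair $(i,b_{-i})$, and it contains the bid vectors that complete $b_{-i}$. We may assume that all prices lie in $[h]$. Indeed, rounding a price up to a positive integer and capping it at $h$ never reduces revenue.

We use the Lovász local lemma (Erdős and Lovász, 1975) in its standard symmetric form. Suppose finitely many events are determined by independent variables, and each has probability at most $\delta$ and shares variables with at most $d$ others. If $e\delta(d+1)\le1$, then some outcome avoids them all.

To obtain (2), sample a price independently for each line. By Hoeffding's inequality, the loss at a given $b$ exceeds $h\sqrt{n\ln(enh)/2}$ with probability at most $1/(enh)$. Each such event shares variables with at most $n(h-1)$ others, so the local lemma applies.

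*Proof of Theorem 2.* Introduce a variable $y_{f,s}\ge0$ for each line $f$ and price $s\in[h]$. Let

$$
R_y(b)=\sum_{i}\sum_{s\le b_i}s\,y_{(i,b_{-i}),s}.
$$

Across all $b$, the coefficients of $y_{f,s}$ sum to $s(h-s+1)$, which is at most $w=(h+1)^2/4$.

*Rounding.* Suppose $\sum_sy_{f,s}$ is an integer for every $f$. We round $y$ to a nonnegative integer vector with the same line sums, changing each $R_y(b)$ by at most $2w$. The method is that of Beck and Fiala (1981).

Let $F$ be the current set of non-integer variables, and suppose it is nonempty. A line with a variable in $F$ has at least two, so there are at most $|F|/2$ such lines. Call $b$ *heavy* if its coefficients on $F$ sum to more than $2w$. Fewer than $|F|/2$ vectors are heavy. So some nonzero direction supported on $F$ preserves all line sums and all heavy revenues. Move in this direction until a variable becomes an integer, and repeat.

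Each variable stays between its original floor and ceiling. Thus $R_y(b)$ is unchanged while $b$ is heavy, and it changes by at most $2w$ afterwards. Applying this procedure to the offer probabilities of $A$ gives $D$.

*Sampling.* Now apply the procedure to $h$ times the offer probabilities, and divide the result by $h$. This gives a randomized auction $A'$ with $R_{A'}\ge R_A-2h$ whose offer probabilities are multiples of $1/h$. Every nonzero expected payment under $A'$ lies in $[1/h,h]$.

Put $M=20h\varepsilon^{-2}\ln(2h/\varepsilon)$. For each $b$, greedily divide the bidders with nonzero expected payment into blocks of expected revenue in $[M,M+h)$, leaving a remainder of expected revenue less than $M$. Each block has at most $2Mh$ bidders.

Sample a price from $A'$ independently for each line. By the multiplicative Chernoff bound, a block earns less than $1-\varepsilon$ times its expectation with probability at most

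$$
\delta=e^{-\varepsilon^2M/(2h)}=(\varepsilon/2h)^{10}.
$$

Each line occurs in at most $h$ blocks, so we may take $d+1\le2Mh^2$. Writing $v=2h/\varepsilon\ge2$, we have $e\delta(d+1)\le5e\,v^{-7}\ln v<1$. The local lemma gives a deterministic auction $D'$ with $R_{D'}\ge(1-\varepsilon)R_A-2h-M$. ∎

## Appendix C. Proofs for Section 6

Each auction below is specified on $B^n$ for some $B\subseteq[h]$. When $b_{-i}\notin B^{n-1}$, its offer is arbitrary.

### C.1 Proof of Theorem 3(a)

*The base game.* Fix an integer $1\le t\le n$. Let $\Sigma=\mathcal X=\{-1,1\}$ with $\nu$ uniform, and let $\mathcal A=\{-1,0\}$. A triple is losing if

$$
\sum_i\sigma_i(x_i-\alpha_i)\le1-\tfrac14\sqrt{nt}. \tag{10}
$$

We show that this game is $24^{-t}/(3n)$-hard.

Fix a strategy. Put $Y_i=\sigma_i(x_i-\alpha_i)$ and $\mu(\sigma)=\mathbb E[\sum_iY_i\mid\sigma]$. Since $\sigma_i$ is independent of $(x_i,\alpha_i)$, we have $\mathbb E\mu=0$. Also $\mu\ge-2n$. Markov's inequality applied to $\mu+2n$ gives

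$$
\Pr[\mu\le1]\ge\frac1{2n+1}\ge\frac1{3n}.
$$

Condition on $\sigma$. The $Y_i$ are then independent, and each takes two equally likely values, one even and one odd. Hence $\sum_iY_i-\mu=\sum_ic_i\epsilon_i$, where $c_i\ge1/2$ and the $\epsilon_i$ are independent uniform signs.

Split the players into $t$ blocks, each of size at least $n/(2t)$. The sum $W$ of $c_i\epsilon_i$ over one block is symmetric. It satisfies $\mathbb EW^2\ge n/(8t)$ and $\mathbb EW^4\le3(\mathbb EW^2)^2$. The Paley–Zygmund inequality gives $\Pr[W^2\ge\frac12\mathbb EW^2]\ge1/12$, so

$$
\Pr\bigl[W\le-\tfrac14\sqrt{n/t}\bigr]\ge\frac1{24}.
$$

All $t$ blocks satisfy this event with probability at least $24^{-t}$. If also $\mu\le1$, then (10) holds. This proves the claimed hardness.

*The auction.* Take $t=\lfloor(\ln h)/300\rfloor$ and $u=\lfloor h/3\rfloor$. For large $n$ we have $1\le t\le n$, and $24^{4t}\le h^{1/22}$. Lemma 1(b) gives a sound dealer with $q=O(n^924^{4t})$ tags. Since $h\ge n^{11}$, we have $nq=O(h^{21/22})$, so $nq\le u$ for large $n$.

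Take $Z=\{0,\dots,q-1\}$. Encode $(-1,z)$ by the bid $u+z$, and $(1,z)$ by the bid $2u+z$. Given card $\alpha_i$, the auction $A$ offers $2u$ with probability $(1+\alpha_i)/2$ and offers $u$ otherwise. Bidder $i$'s expected payment is $u+\frac u2\sigma_i(1+\alpha_i)$.

Given $D$, define the response $x_i=-1$ if its price is less than $u+q$, and $x_i=1$ otherwise. In either case bidder $i$ pays at most $u+\frac u2\sigma_i(1+x_i)+q$. By soundness, (10) holds at some position. At the corresponding bid vector,

$$
R_D(b)-R_A(b)\le\frac u2\sum_i\sigma_i(x_i-\alpha_i)+nq\le u\Bigl(\frac32-\frac{\sqrt{nt}}8\Bigr).
$$

For large $n$, this is at most $-c\,h\sqrt{n\ln h}$. ∎

### C.2 Proof of Theorem 3(b)

The function $\Delta(n,h)$ is nondecreasing in $n$: additional bidders can bid $1$ and be offered $1$ by $A$, and no auction earns more from them. So we may assume that $2\le n\le h/48$.

Put $k=8n$ and $u=\lfloor h/3\rfloor\ge2k$. Let

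$$
B=\{u+t,\ 2u+t:\ t=0,\dots,k/2-1\}.
$$

Write $\sigma_i(b)=1$ if $b_i\ge2u$, and $\sigma_i(b)=-1$ otherwise. The set $B^n$ has $N=k^n$ points and $d=nk^{n-1}=N/8$ lines. For $\theta\in[-1,1]^d$, let $A_\theta$ offer $2u$ on line $f$ with probability $(1+\theta_f)/2$, and offer $u$ otherwise. All expectations below are over uniform $b\in B^n$. In particular, $\mathbb ER_{A_\theta}=nu$.

*Reduction to two prices.* Suppose $R_D\ge R_{A_\theta}-\gamma$ on $B^n$. We may assume that the prices of $D$ lie in $B$. Since $u\ge2k$, the following hold on each line.

- The price $u+t$ has mean revenue at most $u-ut/(2k)$. Replacing it by $u$ changes the payment by at most $3ut/(2k)$ in mean absolute value.
- The price $2u+t$ has mean revenue at most $u-ut/k$. Replacing it by $2u$ changes the payment by at most $3ut/k$ in mean absolute value.

Thus $0\le\mathbb E[R_{A_\theta}-R_D]\le\gamma$, and so $\mathbb E|R_D-R_{A_\theta}|\le2\gamma$. The replacements produce an auction $A_x$ with $x\in\{-1,1\}^d$ and $\mathbb E|R_{A_x}-R_D|\le3\gamma$.

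Let $H$ be the $N\times d$ matrix whose entry at $(b,f)$ is $\sigma_i(b)$ if $f=(i,b_{-i})$, and is zero if $b$ does not lie on $f$. Then $R_{A_x}-R_{A_\theta}=\frac u2H(x-\theta)$, so

$$
\frac{u}{2N}\,\|H(x-\theta)\|_1\le5\gamma. \tag{11}
$$

*Choosing $\theta$.* Each row of $H^\top H$ has diagonal entry $k$ and exactly $k(n-1)$ other nonzero entries, all equal to $\pm1$. The eigenvalues therefore have mean $k$ and variance $k(n-1)\le k^2/8$. By Chebyshev's inequality, at least $d/2$ of them are at least $k/2$. Let $\Pi$ be the orthogonal projection onto the span of $d/2$ corresponding eigenvectors.

For $\varepsilon>0$, define

$$
K=\{y\in[-2,2]^d:\ \|Hy\|_1\le\varepsilon\sqrt n\,N\}.
$$

Classify the points of $K$ by rounding each coordinate of $Hy/(\varepsilon\sqrt n)$ toward zero. The result is an integer vector of $\ell_1$-norm at most $N$, so there are at most $2^N\binom{2N}N\le8^N$ classes. Two points $y,y'$ in one class satisfy

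$$
\|H(y-y')\|_2\le2\varepsilon\sqrt{nN}=2\varepsilon\sqrt{kd},
\qquad\text{so}\qquad
\|\Pi(y-y')\|_2\le3\varepsilon\sqrt d .
$$

Each class therefore lies in a product of two $(d/2)$-dimensional balls, of radii $3\varepsilon\sqrt d$ and $2\sqrt d$. A ball of radius $s\sqrt d$ in dimension $d/2$ has volume at most $(6s)^{d/2}$. Hence

$$
\operatorname{vol}K\le8^{8d}(216\,\varepsilon)^{d/2}<1
$$

for a sufficiently small absolute constant $\varepsilon$.

The $2^d$ sets $x-K$, for $x\in\{-1,1\}^d$, thus cannot cover $[-1,1]^d$, which has volume $2^d$. For an uncovered $\theta$, inequality (11) gives $\gamma\ge\varepsilon u\sqrt n/10$. ∎

### C.3 Proof of Theorem 4

Take $L=\lceil16\beta\rceil$, and let $\mathcal A$ be the edge set of $K_L$. By Lemmas 1(b) and 2, there is a constant $C_\beta>1$ such that, for every $n\ge2$, the star game has a sound dealer with $q\le C_\beta^{\,n}$ tags.

Put $u=\lfloor h/2^L\rfloor$ and $n=\lfloor\ln u/\ln C_\beta\rfloor$. For large $h$, we have $n\ge2$ and $q\le u$. Encode $(\ell,z)$, where $0\le z<q$, by the integer $2^\ell u+z$. This bid lies in $[2^\ell u,2^{\ell+1}u)\cap[h]$. Lemma 3 gives an auction $A$ such that every $D$ has a bid vector $b$ with

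$$
R_D(b)\le\frac{16}LR_A(b)-2nu\le\frac{R_A(b)}\beta-c_\beta\,h\ln h. \qquad\blacksquare
$$
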